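# A Dual Consensus Method with Burkholder Penalties for Multi-Agent Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of private convex costs under a coupled linear equality constraint and local polyhedral constraints. Chang's proximal dual consensus ADMM (PDC-ADMM) solves this problem at the rate $\mathcal O(1/k)$, with the residual and the solution measured in the Euclidean norm. In other norms, its iteration count can grow polynomially with the number of coupled constraints. We replace its quadratic coupling penalty by one derived from Burkholder's biconcave function. Under the same assumptions, we prove an $\mathcal O(1/k)$ rate in every norm, with a constant given by the unconditional martingale difference (UMD) constant of the norm. For $\ell_p$, $1<p<\infty$, the method is explicit and this constant is $\max\{p-1,1/(p-1)\}$ in every dimension. In the Euclidean norm, the method reduces the network dependence to a transport cost times a logarithm. We also prove that the UMD constant is asymptotically optimal in high dimension among deterministic protocols, even with unlimited local computation and messages of any polynomial length. A variant for randomly ON/OFF agents and failing links attains the rate with exponentially high probability.

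## I. Introduction

Many tasks in load control, network flow and distributed learning ask $N$ agents, each communicating only with its neighbors, to solve

$$
\textsf{(P)}\qquad \min_x\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N E_ix_i=q,\qquad C_ix_i\preceq d_i,\ \ x_i\in\mathcal S_i\ \ \forall i. \tag{1}
$$

Here $x_i\in\mathbb R^K$, $q\in\mathbb R^L$ and $d_i\in\mathbb R^P$. The data indexed by $i$ are private to agent $i$, and the sets $\mathcal S_i$ are simple.

Chang [1] introduced PDC-ADMM, which moves the polyhedral constraints into a penalty so that the subproblems have simple constraints only. Theorem 1 of [1] bounds the objective error and the Euclidean constraint residuals of the averaged iterates by $\mathcal O(1/k)$. Later work treats time-varying and lossy networks [2], [3], obtains nonergodic $\mathcal O(1/k)$ and $o(1/k)$ rates for accelerated ADMM [4], [5], and sharpens the dependence on the spectra of the graph and of the constraint matrices [6].

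These guarantees are Euclidean, and converting them to $\ell_p$ costs a factor $L^{|1/2-1/p|}$. Mirror-prox [7] and Bregman ADMM [8] admit other geometries, but their $\mathcal O(1/k)$ bounds rely on strong convexity of the distance functions. For $p\ne2$, either $\ell_p$ or its dual has no strongly convex distance function of dimension-free size. The closest work that overcomes this obstacle is area convexity [9], [10]. It gives the rate $1/k$, up to logarithmic factors, for bilinear games of box–simplex type and certain extensions. We know of no earlier dimension-free $\mathcal O(1/k)$ rate for (P) in $\ell_p$ with $p\neq 2$. On the negative side, the $\Omega(1/k)$ bounds of [11]–[13] are Euclidean and restrict the operations available to the agents.

In this paper we determine the constant that governs the rate in a general norm. Our contributions are the following.

- We give a fully parallel method with an $\mathcal O(1/k)$ bound in any norm, proportional to the UMD constant of that norm (Theorem 1). The factor $L^{|1/2-1/p|}$ disappears, whereas PDC-ADMM cannot avoid it (Example 1).
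- In the error measure of [1], we replace the network constant $\sqrt{|\mathcal E|}$ times the $\ell_2$ cost of a flow by $\log|\mathcal E|$ times its $\ell_1$ cost, where $\mathcal E$ is the edge set (Corollary 1).
- For randomly ON/OFF agents and failing links, we bound the error with high probability (Theorem 2).
- We prove a matching lower bound, including the leading constant, without restricting local computation (Theorem 3).

The special functions we use are Burkholder's [14], [15]. Foster, Rakhlin and Sridharan [16] previously used such functions to design online learning algorithms. What is new here is their use as penalties in a splitting method, together with the converse that turns a martingale into a hard instance of (P).

Section II gives the applications, model and assumptions. Sections III and IV present the method and its variant for random networks. Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

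**Notations:** $\|\cdot\|$ is an arbitrary norm on $\mathbb R^L$ and $\|\cdot\|_*$ is its dual. For $p\in(1,\infty)$, we set $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. For a normed space $X$, the space $\ell_p^m(X)$ is $X^m$ with norm $(\sum_l\|x_l\|^p)^{1/p}$. The symbol $\partial_1$ denotes the superdifferential in the first argument.

## II. Applications, Network Model and Assumptions

### A. Applications

In load control, the coordinates of $\sum_iE_ix_i-q$ are the power imbalances in $L$ time slots. Loads are bounded slot by slot and the peak imbalance matters, so the natural norm is $\ell_\infty$.

In column-partitioned $\ell_p$ regression, one agent holds the residual $x_0=\sum_iA_ix_i-b$ and the cost $\|x_0\|_p$. The multiplier then has $\ell_{p'}$ norm at most one. Matrix-valued coupling constraints lead in the same way to Schatten norms.

### B. Network Model and Assumptions

The network is an undirected graph on $N\ge2$ agents. Its set of unordered edges is $\mathcal E$, and the neighbors of $i$ form the set $\mathcal N_i$. With slack variables $r_i\succeq0$, put

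$$
e_i(x_i)=E_ix_i-q/N,\qquad h_i(x_i,r_i)=C_ix_i+r_i-d_i .
$$

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $f_i$ is proper, closed and convex, and each $\mathcal S_i$ is closed and convex. Problem (P) has a solution $x^\star$ and multipliers $y^\star,z_i^\star$, that is,

$$
F(x)+\sum_i\langle y^\star,e_i(x_i)\rangle+\sum_i\langle z_i^\star,h_i(x_i,r_i)\rangle\ge F(x^\star)\qquad\forall\, x_i\in\mathcal S_i,\ r_i\succeq0. \tag{2}
$$

These are the two assumptions of [1]. We also make explicit the solvability of the PDC-ADMM subproblem, which is taken for granted there. Fix $\tau_1,\dots,\tau_N>0$.

**Assumption 3.** For each $i$ there is $\gamma_i>0$ such that, for all $w$ and $z$, the function
$$f_i(x_i)+\gamma_i\|e_i(x_i)-w\|_2^2+\tfrac1{2\tau_i}\|h_i(x_i,r_i)+\tau_iz\|_2^2$$
attains its minimum over $x_i\in\mathcal S_i$, $r_i\succeq0$.

A *flow* is a family of vectors $u_{ij}=-u_{ji}\in\mathbb R^L$ on the edges such that $\sum_{j\in\mathcal N_i}u_{ij}=e_i(x_i^\star)$ for all $i$. Flows exist by Assumption 1. Define

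$$
R_p=\min_{\text{flows }u}\Big(\sum_{\{i,j\}\in\mathcal E}\|u_{ij}\|^p\Big)^{1/p},\qquad 1\le p\le\infty, \tag{3}
$$

with a maximum over the edges when $p=\infty$. In particular, $R_1$ is the cost of transporting the surpluses $e_i(x_i^\star)$ through the network.

### C. The UMD Constant

Let $X=(\mathbb R^L,\|\cdot\|)$ and $1<p<\infty$. A *difference sequence* is a finite sequence of finitely valued random vectors with $\mathbb E[\Delta_t\mid\Delta_1,\dots,\Delta_{t-1}]=0$. The UMD constant $\beta=\beta_p(X)$ is the least number such that every difference sequence satisfies

$$
\mathbb E\Big\|\sum_t(-1)^t\Delta_t\Big\|^p\le\beta^p\,\mathbb E\Big\|\sum_t\Delta_t\Big\|^p. \tag{4}
$$

Inserting zero differences shows that arbitrary fixed signs give the same constant.

Burkholder proved that $\beta=p^*-1$ for the real line and for all Euclidean spaces [14], [15]. Hence $\beta$ is finite for every norm on $\mathbb R^L$. Summing (4) over blocks gives $\beta_p(\ell_p^m(X))=\beta_p(X)$, so $\beta_p(\ell_p^L)=p^*-1$ for all $L$. For the Schatten $p$-norm, $\beta$ is bounded independently of the matrix size [17].

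## III. Proposed Method

Fix a norm and an exponent $p\in(1,\infty)$. The method uses a function $\Phi$ that takes the place of the inner product.

**Lemma 1 (Burkholder; see [17]).** *There is a continuous function $\Phi:\mathbb R^L\times\mathbb R^L\to\mathbb R$ such that*

- **(B1)** *$\Phi$ is symmetric, concave in each argument, and positively homogeneous of degree $p$;*
- **(B2)** *$\Phi(b,0)\le0$ for all $b$;*
- **(B3)** *$\Phi(b,b')\ge\frac1{2p}\big(\|b+b'\|^p-\beta^p\|b-b'\|^p\big)$ for all $b,b'$.*

Appendix A recalls the short proof. For the Euclidean norm and $p=2$, one can take $\Phi(b,b')=\langle b,b'\rangle$.

In each iteration, agent $i$ splits its surplus $e_i(x_i)$ into shares $v_{ij}$, one per neighbor. It adds each share to a running total received from that neighbor and sends the total back. Supergradients of $\Phi$ at consecutive totals determine the local multiplier $y_i$. The polyhedral constraints are penalized exactly as in [1].

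---

**Algorithm 1.** Choose $c>0$ and a continuous $\Phi$ satisfying (B1)–(B3). Set $a_{ij}^0=b_{ij}^0=0$ and $z_i^0=0$. For $k=1,2,\dots$, all agents $i$ do the following in parallel.

1. Find $x_i^k,r_i^k,y_i^k$ and $\{v_{ij}^k,a_{ij}^k\}_{j\in\mathcal N_i}$ such that

$$
(x_i^k,r_i^k)\in\arg\min_{x_i\in\mathcal S_i,\ r_i\succeq0}\ f_i(x_i)+\langle y_i^k,e_i(x_i)\rangle+\tfrac1{2\tau_i}\|h_i(x_i,r_i)+\tau_iz_i^{k-1}\|_2^2, \tag{5a}
$$
$$
\textstyle\sum_{j\in\mathcal N_i}v_{ij}^k=e_i(x_i^k), \tag{5b}
$$
$$
a_{ij}^k\in\partial_1\Phi\big(b_{ji}^{k-1},\,b_{ji}^{k-1}+v_{ij}^k\big),\qquad c\,y_i^k=a_{ji}^{k-1}+a_{ij}^k\qquad\forall j\in\mathcal N_i. \tag{5c}
$$

2. Set $b_{ij}^k=b_{ji}^{k-1}+v_{ij}^k$ and $z_i^k=z_i^{k-1}+h_i(x_i^k,r_i^k)/\tau_i$.
3. Send $(a_{ij}^k,b_{ij}^k)$ to each neighbor $j$.

---

**Lemma 2.** *Under Assumptions 1–3, the local system (5) always has a solution.*

The proof is in Appendix A. Remark 1 below shows that, for $\ell_p$, system (5) is a single convex subproblem with simple constraints. Our main result is the following.

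**Theorem 1.** *Let Assumptions 1–3 hold. Let $\bar x_i^M,\bar r_i^M$ be the averages of the first $M$ iterates of Algorithm 1, and put*

$$
\rho_0=\Big\|\sum_iE_i\bar x_i^M-q\Big\|,\qquad \rho_i=\|h_i(\bar x_i^M,\bar r_i^M)\|_2,\qquad \mathrm{Err}_M=|F(\bar x^M)-F(x^\star)|+\rho_0+\sum_{i=1}^N\rho_i .
$$

*Then, for all $M\ge1$,*

$$
M\big(F(\bar x^M)-F(x^\star)\big)+\frac{(M\rho_0)^p}{pc\,|\mathcal E|^{p-1}}+\sum_{i=1}^N\frac{(M\rho_i)^2}{2\tau_i}\le\frac{(\beta R_p)^p}{pc}. \tag{6}
$$

*Let $\delta\ge1+2\|y^\star\|_*$ and $C_\tau=\frac12\sum_i\tau_i(1+2\|z_i^\star\|_2)^2$. For every $c>0$,*

$$
\mathrm{Err}_M\le\frac1M\Big(\frac{(\beta R_p)^p}{pc}+\frac{c^{p'-1}|\mathcal E|\,\delta^{p'}}{p'}+C_\tau\Big). \tag{7}
$$

*In particular, if $R>0$, $R\ge R_p$ and $c=(\beta R)^{p-1}/(|\mathcal E|^{1/p'}\delta)$, then*

$$
\mathrm{Err}_M\le\frac{\beta\,|\mathcal E|^{1/p'}R\,\delta+C_\tau}{M}. \tag{8}
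$$

The proof is in Appendix B. The term $C_\tau$ tends to zero with the $\tau_i$. The norm and the exponent are both ours to choose, which gives the following cases.

**Corollary 1.** *Suppose that the flow costs (3) are nonzero. In each case below, measure $\rho_0$ and the flow costs in the stated norm. With suitable parameters, Algorithm 1 achieves $\mathrm{Err}_M\le(A+C_\tau)/M$, where*

- *(a) in $\ell_p$, $1<p<\infty$: $\ A=(p^*-1)\,|\mathcal E|^{1/p'}R_p\,(1+2\|y^\star\|_{p'})$;*
- *(b) in $\ell_\infty$: $\ A=\mathrm e\max\{2,\ln L\}\,|\mathcal E|\,R_\infty\,(1+2\|y^\star\|_1)$;*
- *(c) in the Euclidean norm: $\ A=\mathrm e\max\{2,\ln|\mathcal E|\}\,R_1\,(1+2\|y^\star\|_2)$.*

*Proof.* Part (a) is (8). For (b), apply (a) with $p=\max\{2,\ln L\}$, and use $\|\cdot\|_\infty\le\|\cdot\|_p\le\mathrm e\|\cdot\|_\infty$ and $\|\cdot\|_{p'}\le\|\cdot\|_1$. For (c), apply (8) to the Euclidean norm with $p'=\max\{2,\ln|\mathcal E|\}$. Then $\beta=p'-1$, $|\mathcal E|^{1/p'}\le\mathrm e$ and $R_p\le R_1$. ∎

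In all three cases $\Phi$ can be taken from Burkholder's explicit formulas. With $\beta=p^*-1$ and $s,t\ge0$, let

$$
\varphi_1(s,t)=t^p-\beta^ps^p,\qquad \varphi_2(s,t)=p\Big(\frac{\beta}{1+\beta}\Big)^{p-1}(t-\beta s)(s+t)^{p-1}.
$$

Put $\varphi=\varphi_2$ where $(p-2)(t-\beta s)>0$, and $\varphi=\varphi_1$ elsewhere. Define

$$
\Phi_0(b,b')=\tfrac1{2p}\,\varphi\big(\|b'-b\|_2,\ \|b'+b\|_2\big). \tag{9}
$$

**Lemma 3.** *On any Euclidean space, $\Phi_0$ is continuously differentiable and satisfies (B1)–(B3). For each $b$, the map $b'\mapsto\nabla_1\Phi_0(b,b')$ is monotone.*

The proof is in Appendix C. Two remarks compare the method with PDC-ADMM.

**Remark 1 (the subproblem).** For $\ell_p$, take $\Phi(b,b')=\sum_l\Phi_0(b_l,b_l')$. Let $\kappa$ be the derivative of the scalar function $\Phi_0$ in its first argument. By Lemma 3, the separable penalty

$$
P_{ij}^k(v)=\langle a_{ji}^{k-1},v\rangle+\sum_{l=1}^L\int_0^{v_l}\kappa\big((b_{ji}^{k-1})_l,\ (b_{ji}^{k-1})_l+t\big)\,dt
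$$

is convex and continuously differentiable. System (5) is the optimality condition of

$$
\min\ f_i(x_i)+\frac1c\sum_{j\in\mathcal N_i}P_{ij}^k(v_{ij})+\frac1{2\tau_i}\|h_i(x_i,r_i)+\tau_iz_i^{k-1}\|_2^2, \tag{10}
$$

in which (5b) is used to eliminate one $v_{ij}$. The only remaining constraints are $x_i\in\mathcal S_i$ and $r_i\succeq0$. The receiver can recompute $a_{ij}^k$, so each message is one vector in $\mathbb R^L$.

For $p=2$, (10) has the form of the PDC-ADMM subproblem, and the exchange is the Peaceman–Rachford update of [18], [3]. We claim no novelty for that special case. For the Euclidean norm with $p\ne2$, system (5) is a monotone variational inequality. For a general norm, $\Phi$ is not explicit, and Theorem 1 is a statement about communication rounds.

**Remark 2 (the network).** Corollary 1(c) bounds exactly the error considered in [1, Theorem 1]. From the zero initial point, the constant there is at least of order $\sqrt{|\mathcal E|}\,R_2$ for every penalty parameter. By the Cauchy–Schwarz inequality, $R_1\le\sqrt{|\mathcal E|}\,R_2$, and the gap can be polynomial:

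- On a path where only two neighbors exchange a unit vector, order $\sqrt N$ becomes order $\log N$.
- Join two equal cliques by one edge, and give every agent the same unit surplus on one side and its negative on the other. Then order $N^2$ becomes order $N\log N$.

Edge-dependent quadratic penalties could also achieve $R_1$ if they were tuned to the unknown optimal flow. Here only the scalar $c$ is tuned.

## IV. Randomized Networks

We now let agents and links fail, as in [1, Section IV]. An edge is *active* in a time slot if both endpoints are ON and the link works. We assume that each edge is active with probability at least $\pi>0$, conditionally on the past. In the model of [1], $\pi=\min_{\{i,j\}\in\mathcal E}\alpha_i\alpha_j(1-p_e)$, where $\alpha_i$ is the probability of being ON and $p_e<1$ is the link failure probability. We use local synchronization in the manner of Awerbuch [19].

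---

**Algorithm 2.** In each slot, every ON agent performs all iterations of Algorithm 1 for which it holds the required messages. It then sends, over each active incident edge, its two latest messages for that edge.

---

**Theorem 2.** *Let Assumptions 1–3 hold, and let $d_{\max}$ be the maximum degree. Suppose that*
$$M=\Big\lfloor\frac{\pi T}{4\ln(\mathrm e\,d_{\max})}\Big\rfloor\ge1 .$$
*With probability at least $1-N\mathrm e^{-\pi T/4}$, every agent completes $M$ iterations within $T$ slots, and the averages of these iterates satisfy the bounds of Theorem 1.*

The proof is in Appendix D. By the Borel–Cantelli lemma, the error is $\mathcal O(1/T)$ almost surely. Theorem 2 of [1], which concerns a different algorithm, controls only the norm of the expected residual.

## V. Lower Bounds

We first show that PDC-ADMM has no dimension-free guarantee in $\ell_p$.

**Example 1.** Let $p\ne2$, $L\ge2$ and $\Lambda=(L-1)^{|1/2-1/p|}$. The vectors $(1,0,\dots,0)$ and $(L-1)^{-1/p}(0,1,\dots,1)$ have unit $\ell_p$ norm and disjoint supports. Name them $g$ and $g'$ so that $\|g'\|_2=\Lambda\|g\|_2$. Take two agents with zero costs, no polyhedral constraints, the coupling $x_1-x_2=0$, and the segments $\mathcal S_1=[g,g']$ and $\mathcal S_2=[0,g']$. By (6), Algorithm 1 gives
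$$\|\bar x_1^M-\bar x_2^M\|_p\le(p^*-1)/M .$$

For every penalty parameter, PDC-ADMM started at zero reduces to

$$
x_1^k=\Pi_{\mathcal S_1}(u^{k-1}-s^{k-1}),\qquad x_2^k=\Pi_{\mathcal S_2}(u^{k-1}+s^{k-1}),
$$
$$
u^k=\tfrac12(x_1^k+x_2^k),\qquad s^k=s^{k-1}+\tfrac12(x_1^k-x_2^k),
$$

where $\Pi$ is the Euclidean projection and $u^0=s^0=0$. This is a Douglas–Rachford iteration, so it is nonexpansive in $(u,s)$ [20]. Its first step has length at most $\|g\|_2$, and hence so does every step.

Since $x_1^k=u^k+s^k-s^{k-1}$, we get $\|x_1^k\|_2\le(k+1)\|g\|_2$. The coefficient of $g'$ in $x_1^k$ is therefore at most $(k+1)/\Lambda$, and PDC-ADMM has

$$
\|\bar x_1^M-\bar x_2^M\|_p\ge1-(M+1)/\Lambda .
$$

Next we consider arbitrary methods. In a *$B$-bit protocol*, each agent sends a total of $B$ bits per round to its neighbors. These bits are arbitrary deterministic functions of its own data and of the bits it has received. At the end, each agent $i$ outputs a point $x_i\in\mathcal S_i$.

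**Theorem 3.** *Let $X$ be a finite-dimensional normed space, $1<p<\infty$ and $0<\beta'<\beta_p(X)$. There is a constant $C=C(X,p,\beta')$ with the following property.*

*Take any connected graph and two of its agents, labeled $1$ and $2$, at distance $D$. Take integers $n\ge C$, $B\ge2$ and $m\ge Cn^3\ln(DB)$, and put $M=nD$. Consider the instances of (P) with zero costs, no polyhedral constraints and coupling $x_1-x_2=0$ in $\ell_p^m(X)$, where $\mathcal S_1$ and $\mathcal S_2$ are intersecting polytopes in the unit ball and $\mathcal S_i=\{0\}$ for $i>2$.*

*For every $M$-round $B$-bit protocol, one of these instances has*

$$
\|x_1-x_2\|\ge\frac{\beta' D}{M}. \tag{11}
$$

The proof is in Appendix E. These instances satisfy Assumptions 2 and 3 with $y^\star=0$. Theorem 3 has three consequences.

- On a path with endpoints $1$ and $2$, we have $|\mathcal E|^{1/p'}R_p\le D$, so (6) gives the upper bound $\beta D/M$. Thus the constant in Theorem 1 is asymptotically exact. For $\ell_p$ it is $p^*-1$.
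- On any graph, these instances have $R_1\le D$. Taking $X=\mathbb R$ and $p=2$ shows that Corollary 1(c) is optimal on them up to its logarithm.
- For a family of norms closed under the operations $X\mapsto\ell_p^m(X)$, a dimension-free $\mathcal O(1/k)$ rate with messages of polynomial length holds for two agents on these instances if and only if the UMD constants are bounded.

**Remark 3 (finite precision).** The comparison does not depend on Algorithm 1 sending exact reals. On these instances with $N=2$, take $c=1$ and let $\Phi$ be a sum over the $m$ blocks. Each block of each message is bounded in terms of $X,p,M$, and each summand of $\Phi$ is locally Lipschitz. Rounding the messages to accuracy $\varepsilon$ therefore changes the inequalities of Appendix B by $\mathcal O(m\varepsilon)$. For fixed $M$, messages of $\mathcal O(m\log m)$ bits give the upper bound $\beta/M+o(1)$ as $m\to\infty$. Theorem 3 allows a number of bits exponential in $m$.

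## VI. Conclusions

Burkholder's function extends the $\mathcal O(1/k)$ guarantee of PDC-ADMM to every norm, and the UMD constant is the optimal leading constant in the sense of Theorem 3. This removes the polynomial dependence on the number of coupled constraints in $\ell_p$. It also improves the network dependence in the Euclidean case. The lower bound concerns deterministic protocols in high dimension and does not exclude faster rates whose constants depend on $L$. We have not studied the running time of the local steps or tested the method numerically.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\phi(b,b')$ be the right side of (B3). Define

$$
\Phi(b,b')=\sup\ \mathbb E\,\phi\Big(b+\sum_{t\text{ odd}}\Delta_t,\ \ b'+\sum_{t\text{ even}}\Delta_t\Big),
$$

where the supremum is over all difference sequences. The zero sequence gives (B3). Applying (4) to $(-1)^t\Delta_t$ gives $\Phi(0,0)=0$. Prepending a zero difference shows symmetry. Scaling gives $\Phi(\lambda b,\lambda b')=|\lambda|^p\Phi(b,b')$ for $\lambda\ne0$.

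Let $b=\lambda b_1+(1-\lambda)b_2$ with $0<\lambda<1$ and $b_1\ne b_2$. Let $\Delta_1$ equal $b_1-b$ with probability $\lambda$ and $b_2-b$ otherwise. Put $\Delta_2=0$, and continue with an arbitrary difference sequence on each branch. This yields
$$\Phi(b,b')\ge\lambda\Phi(b_1,b')+(1-\lambda)\Phi(b_2,b')$$
in $(-\infty,\infty]$. Consequently,

$$
0=\Phi(0,0)\ge\tfrac12\big(\Phi(b,0)+\Phi(-b,0)\big)=\Phi(b,0)\ge\tfrac12\big(\Phi(b,b')+\Phi(b,-b')\big).
$$

Thus (B2) holds and $\Phi$ is finite. A finite separately concave function is jointly continuous [21, Theorem 10.7]. ∎

**Proof of Lemma 2.** Fix $i$ and $k$, and write $a_j=a_{ji}^{k-1}$ and $b_j=b_{ji}^{k-1}$. Let $\tilde f(x_i,r_i)$ be the objective of (5a) without the term containing $y_i^k$. Define

$$
g(w)=\inf\{\tilde f(x_i,r_i):\ x_i\in\mathcal S_i,\ r_i\succeq0,\ e_i(x_i)=w\}.
$$

This function is convex and has a quadratic minorant by Assumption 3. Its lower semicontinuous hull $\bar g$ is therefore proper. For $v=(v_j)_{j\in\mathcal N_i}$, set

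$$
G(v)=\bar g\Big(\sum_jv_j\Big),\qquad \mathcal T(v)=\prod_j\tfrac1c\big(a_j+\partial_1\Phi(b_j,b_j+v_j)\big).
$$

The map $\mathcal T$ has nonempty compact convex values and a closed graph, and it is bounded on bounded sets.

Fix $v^0$ with $G(v^0)<\infty$. For $a'\in\partial_1\Phi(b_j,b_j+v_j)$, concavity gives

$$
\langle a',v_j-v_j^0\rangle\ge\Phi(b_j+v_j-v_j^0,\ b_j+v_j)-\Phi(b_j,\ b_j+v_j).
$$

As $\|v_j\|\to\infty$, the first term on the right is at least $(2^{p-1}/p-o(1))\|v_j\|^p$ by (B3). Also, $\Phi(b_j,b_j+v_j)\le o(\|v_j\|^p)$ by homogeneity, continuity, symmetry and (B2). Since $G$ has an affine minorant and $p>1$, there is a closed ball $\mathcal B\ni v^0$ such that

$$
G(v)+\langle t,v-v^0\rangle>G(v^0)\qquad\text{for all }v\in\partial\mathcal B,\ t\in\mathcal T(v). \tag{A.1}
$$

Apply Kakutani's fixed point theorem to
$$(v,t)\mapsto\arg\min_{\mathcal B}\,(G+\langle t,\cdot\rangle)\times\mathcal T(v)$$
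on the product of $\mathcal B$ and a closed ball containing $\mathcal T(\mathcal B)$. At a fixed point $(v,t)$, (A.1) shows that $v$ is interior to $\mathcal B$. By convexity, $v$ minimizes $G+\langle t,\cdot\rangle$ globally.

Because $G$ depends only on $w=\sum_jv_j$, all the components $t_j$ equal one vector $y$. This gives (5c), and $w$ minimizes $\bar g+\langle y,\cdot\rangle$.

Finally, $w$ is the unique minimizer of $\bar g+\langle y,\cdot\rangle+\gamma_i\|\cdot-w\|_2^2$. The infimum is unchanged if $\bar g$ is replaced by $g$, and by Assumption 3 it is attained by some $(x_i,r_i)$. Hence $e_i(x_i)=w$ and $\tilde f(x_i,r_i)=\bar g(w)$, which gives (5a) and (5b). ∎

## Appendix B: Proof of Theorem 1

Let $u$ attain (3), and put $b_{ij}^{-1}=v_{ij}^0=0$. By (B2), $0\in\partial_1\Phi(0,0)$. Thus, for all $k\ge0$,

$$
a_{ij}^k\in\partial_1\Phi(b_{ji}^{k-1},b_{ij}^k),\qquad b_{ij}^k=b_{ji}^{k-1}+v_{ij}^k. \tag{A.2}
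$$

For each ordered pair of neighbors, define

$$
\Psi_{ij}^k=\Phi(b_{ji}^{k-1},b_{ij}^k)+\langle a_{ij}^k,\ v_{ij}^k-u_{ij}\rangle,\qquad\text{so that }\Psi_{ij}^0=0 .
$$

For $k\ge1$ we have $b_{ij}^k-b_{ij}^{k-2}=v_{ij}^k+v_{ji}^{k-1}$. Symmetry of $\Phi$ and the supergradient inequality for $a_{ji}^{k-1}$ give

$$
\Phi(b_{ji}^{k-1},b_{ij}^k)=\Phi(b_{ij}^k,b_{ji}^{k-1})\le\Phi(b_{ij}^{k-2},b_{ji}^{k-1})+\langle a_{ji}^{k-1},\ v_{ij}^k+v_{ji}^{k-1}\rangle .
$$

Using $u_{ji}=-u_{ij}$ and (5c), we obtain

$$
\Psi_{ij}^k-\Psi_{ji}^{k-1}\le\langle a_{ji}^{k-1}+a_{ij}^k,\ v_{ij}^k-u_{ij}\rangle=c\,\langle y_i^k,\ v_{ij}^k-u_{ij}\rangle. \tag{A.3}
$$

Next, compare the minimizer in (5a) with $(x_i^\star,\,d_i-C_ix_i^\star)$, at which $h_i$ vanishes. By (5b) and the update of $z_i$,

$$
f_i(x_i^k)-f_i(x_i^\star)+\frac{\tau_i}2\big(\|z_i^k\|_2^2-\|z_i^{k-1}\|_2^2\big)+\sum_{j\in\mathcal N_i}\langle y_i^k,\ v_{ij}^k-u_{ij}\rangle\le0 .
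$$

Insert (A.3), sum over $i$ and over $k=1,\dots,M$, and use the convexity of $F$. This gives

$$
M\big(F(\bar x^M)-F(x^\star)\big)+\sum_i\frac{\tau_i}2\|z_i^M\|_2^2+\frac1c\sum_i\sum_{j\in\mathcal N_i}\Psi_{ij}^M\le0. \tag{A.4}
$$

It remains to bound the last sum from below. By (A.2) and (B3),

$$
\Psi_{ij}^M\ge\Phi(b_{ij}^M-u_{ij},\ b_{ij}^M)\ge\frac{\|2b_{ij}^M-u_{ij}\|^p-\beta^p\|u_{ij}\|^p}{2p}.
$$

Add the two orientations of an edge and use the convexity of $\|\cdot\|^p$:

$$
\Psi_{ij}^M+\Psi_{ji}^M\ge\frac{\|b_{ij}^M+b_{ji}^M\|^p-\beta^p\|u_{ij}\|^p}{p}. \tag{A.5}
$$

The updates of $b$ and $z$, together with (5b), give

$$
\sum_{\{i,j\}\in\mathcal E}(b_{ij}^M+b_{ji}^M)=M\sum_ie_i(\bar x_i^M),\qquad \tau_iz_i^M=M\,h_i(\bar x_i^M,\bar r_i^M).
$$

By Hölder's inequality, $\sum_{\{i,j\}\in\mathcal E}\|b_{ij}^M+b_{ji}^M\|^p\ge(M\rho_0)^p/|\mathcal E|^{p-1}$. Substituting these relations and (A.5) into (A.4) proves (6).

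By (2),
$$F(\bar x^M)-F(x^\star)\ge-\|y^\star\|_*\rho_0-\sum_i\|z_i^\star\|_2\,\rho_i .$$
With $\delta_i=1+2\|z_i^\star\|_2$, it follows that

$$
\mathrm{Err}_M\le F(\bar x^M)-F(x^\star)+\delta\rho_0+\sum_i\delta_i\rho_i .
$$

Young's inequality gives

$$
\delta M\rho_0\le\frac{(M\rho_0)^p}{pc|\mathcal E|^{p-1}}+\frac{c^{p'-1}|\mathcal E|\delta^{p'}}{p'},\qquad \delta_iM\rho_i\le\frac{(M\rho_i)^2}{2\tau_i}+\frac{\tau_i\delta_i^2}2 .
$$

Combining these with (6) proves (7). Substituting the stated value of $c$ proves (8). ∎

## Appendix C: Proof of Lemma 3

For $p=2$, $\Phi_0$ is the inner product, so assume $p\ne2$. We use two results of Burkholder [15]:

- $\varphi_2\ge\varphi_1$ on $[0,\infty)^2$;
- for vectors $\xi,\eta,w$ in a Hilbert space, the functions $\lambda\mapsto\varphi_2(\|\xi+\lambda w\|_2,\|\eta\pm\lambda w\|_2)$ are concave.

The first gives (B3). Symmetry and homogeneity are clear. Property (B2) holds because $\varphi(s,s)\le0$.

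The functions $\varphi_1$ and $\varphi_2$ have the same values and gradients on the ray $t=\beta s$. Up to a positive constant factor, the gradient $(\partial_s\varphi_2,\partial_t\varphi_2)$ equals

$$
\begin{aligned}
&(s+t)^{p-2}\big(-(p-1)s,\ \ t-(p-2)s\big)&&\text{if }p>2,\\
&(s+t)^{p-2}\big(-\beta(s+(2-p)t),\ \ t\big)&&\text{if }p<2 .
\end{aligned}
$$

It follows that $\varphi$ is $C^1$, with $\partial_s\varphi=0$ at $s=0$ and $\partial_t\varphi=0$ at $t=0$. The formulas also show that $\varphi$ is concave and nonincreasing in $s$, and convex and nondecreasing in $t$.

Therefore $V(\xi,\eta)=\varphi(\|\xi\|_2,\|\eta\|_2)$ is $C^1$, concave in $\xi$ and convex in $\eta$. Its saddle operator $(-\nabla_\xi V,\nabla_\eta V)$ is thus monotone. Now

$$
2p\,\nabla_1\Phi_0(b,b')=(\nabla_\eta V-\nabla_\xi V)(b'-b,\ b'+b),
$$

and a change in $b'$ moves both arguments by the same vector. This proves the monotonicity claim.

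For separate concavity, we must show that $V$ is concave along each direction $(w,\pm w)$ with $w\ne0$. Since $\beta>1$, such a line meets the sets $\{t=\beta s\}$, $\{s=0\}$ and $\{t=0\}$ in finitely many points. As $V$ is $C^1$, it suffices to check concavity between these points.

Where $\varphi=\varphi_2$, concavity is Burkholder's second result. Where $\varphi=\varphi_1$, we have $t^{p-2}\le(\beta s)^{p-2}$. The eigenvalues of the Hessian of $\|\xi\|_2^p$ lie between $p\|\xi\|_2^{p-2}$ and $p(p-1)\|\xi\|_2^{p-2}$. So the second derivative along the line is at most

$$
p\|w\|_2^2\,(\beta s)^{p-2}\big(\max\{1,p-1\}-\beta^2\min\{1,p-1\}\big).
$$

This is nonpositive because $\max\{1,p-1\}/\min\{1,p-1\}=\beta\le\beta^2$. ∎

## Appendix D: Proof of Theorem 2

The computed iterates are those of Algorithm 1, so only their timing needs analysis.

Suppose the latest iteration performed by $j$ is $l$. Then each neighbor $i$ has performed iteration $l-1$, and so holds the messages of $j$ up to iteration $l-2$. Hence, after a slot in which $\{i,j\}$ is active, $i$ holds every message that $j$ has computed for it.

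Let $T_i(k)$ be the first slot by whose end $i$ holds all its incoming messages up to iteration $k$, with $T_i(0)=0$. Let $\sigma_{ij}(t)$ be the first slot after $t$ in which $\{i,j\}$ is active. Then

$$
T_i(k+1)\le\max_{j\in\mathcal N_i}\sigma_{ij}(T_j(k)).
$$

The maps $\sigma_{ij}$ are nondecreasing. So $\max_iT_i(M)$ is at most the longest time needed to traverse one of at most $Nd_{\max}^M$ walks of length $M$, waiting for each edge in turn to be active.

Fix such a walk and extend it indefinitely. Let $A_T$ be the number of its edges traversed by slot $T$. In each slot this count increases with conditional probability at least $\pi$, so

$$
\mathbb E\,\mathrm e^{-A_T}\le\big(1-\pi(1-\mathrm e^{-1})\big)^T\le\mathrm e^{-\pi T/2}.
$$

Markov's inequality and a union bound give

$$
\Pr\big(\max_iT_i(M)>T\big)\le N(\mathrm e\,d_{\max})^M\mathrm e^{-\pi T/2}\le N\mathrm e^{-\pi T/4}.
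$$

Outside this event all messages of iteration $M$ have been received, so every agent has performed $M$ iterations. ∎

## Appendix E: Proof of Theorem 3

We spread a nearly extremal martingale evenly over time, embed it in a tree, and let the two agents choose alternate branches.

**Step 1: equal increments.** By the definition of $\beta$, there is a difference sequence $\Delta_1,\dots,\Delta_{n_0}$ in $X$ such that

$$
\mathbb E\Big\|\sum_s\Delta_s\Big\|^p=1,\qquad \theta\triangleq\Big(\mathbb E\Big\|\sum_s(-1)^s\Delta_s\Big\|^p\Big)^{1/p}>\beta'.
$$

By duality, some function $Y^0$ of this sequence satisfies $\mathbb E\|Y^0\|_*^{p'}=1$ and $\mathbb E\langle Y^0,\sum_s(-1)^s\Delta_s\rangle=\theta$. Fix $\varepsilon>0$ with $\theta(1-3\varepsilon)/(1+\varepsilon)^2>\beta'$.

Put $H=n+2$. Let $J$ be independent of the sequence and uniform on $\{1-n_0,\dots,H-1\}$. For $0\le t\le H$, let $\mathcal F_t$ be generated by $J$ and the $\Delta_s$ with $s\le t-J$. Define

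$$
Z_t=\sum_{1\le s\le\min\{n_0,\,t-J\}}\Delta_s,\qquad Y=\mathbb E\big[(-1)^JY^0\mid\mathcal F_H\big],\qquad \mu_t=\mathbb E\langle Y,Z_t\rangle .
$$

Then $(Z_t)$ is a martingale. By Jensen's inequality, $\mathbb E\|Z_H\|^p\le1$ and $\mathbb E\|Y\|_*^{p'}\le1$. Both $Z_H$ and $Y$ are bounded independently of $n$.

For $1\le t\le H$, every value $J=t-s$ with $1\le s\le n_0$ is possible. Hence

$$
\mu_t-\mu_{t-1}=(-1)^t\gamma,\qquad \gamma=\frac{\theta}{n+n_0+1}. \tag{A.6}
$$

Thus $\mu_t$ depends only on the parity of $t$, and its two values differ by $\gamma$.

**Step 2: embedding in a tree.** Put $S=DB$ and $Q=\max\{6S+7,\lceil2/\varepsilon\rceil\}$. Consider the complete $Q$-ary tree of depth $H$.

Label the root with a random atom of $\mathcal F_0$. Given the label of a node at depth $t$, label its children independently with atoms of $\mathcal F_{t+1}$, drawn from the conditional law. Each leaf $\lambda$ then carries a copy $(Z^\lambda,Y^\lambda)$ of $(Z_H,Y)$. Let $t(\lambda,\nu)$ be the depth of the last common ancestor of two leaves, with $t(\lambda,\lambda)=H$. Conditional independence gives
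$$\mathbb E\langle Y^\lambda,Z^\nu\rangle=\mu_{t(\lambda,\nu)} .$$

Take $m$ independent labelings. Stack the copies of $Z^\lambda$, scaled by $m^{-1/p}$, into a vector $\xi^\lambda\in\ell_p^m(X)$. Stack the copies of $Y^\lambda$, scaled by $m^{-1/p'}$, into a dual vector $\eta^\lambda$. We require

$$
\|\xi^\lambda\|\le1+\varepsilon,\qquad\|\eta^\lambda\|_*\le1+\varepsilon,\qquad|\langle\eta^\lambda,\xi^\nu\rangle-\mu_{t(\lambda,\nu)}|\le\varepsilon\gamma\qquad\forall\lambda,\nu. \tag{A.7}
$$

These are at most $3Q^{2H}$ conditions on averages of bounded independent variables. By Hoeffding's inequality, each fails with probability at most $2\exp(-c_0m/n^2)$, where $c_0>0$ depends only on $X,p,\beta'$. Since $m\ge Cn^3\ln S$, some outcome satisfies all of (A.7) when $C$ is large. Fix that outcome.

**Step 3: the instances.** Agent 1 *owns* the internal nodes of even depth, and agent 2 owns those of odd depth. A *strategy* of an agent selects one child at each node it owns. A leaf is *compatible* with a strategy if the path to it follows the selection at every node on that path owned by the agent.

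Given a strategy of agent $i\in\{1,2\}$, set

$$
\mathcal S_i=\operatorname{conv}\{\xi^\lambda/(1+\varepsilon):\ \lambda\text{ is compatible with the strategy}\}.
$$

Any two opposing strategies have exactly one common compatible leaf. So $\mathcal S_1$ and $\mathcal S_2$ are intersecting polytopes in the unit ball.

Group the rounds into $n$ phases of length $D$. All other agents have fixed data, and information needs $D$ rounds to travel between agents 1 and 2. Hence the $S$ bits sent by either of them during a phase depend only on its own strategy and on the other's bits from earlier phases. We call these $S$ bits its message, and we append an empty phase $n+1$.

**Step 4: an adversary.** This is a counting form of round elimination; compare [22].

For $t=0,\dots,n+1$, we construct a node $w_t$ of depth $t$ and a transcript of the first $t$ phases. Call a strategy *surviving* if it is consistent with the transcript and selects the path to $w_t$ at the nodes it owns above $w_t$. An agent's *density* at a node is the fraction of its strategies on that node's subtree that are restrictions of surviving strategies. We maintain the following invariant:

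> At $w_t$, the owner has density at least $1/2$, and the other agent has density at least $2^{-S-2}$.

This holds at the root. Suppose it holds for some $t\le n$.

First fix the next message of the non-owner so that its density remains at least $2^{-2S-2}$. Its strategy on the subtree of $w_t$ is a tuple of strategies on the $Q$ child subtrees. Its density at $w_t$ is therefore at most the product of its densities at the children. So at most $2S+2$ children have density below $1/2$.

The owner's strategy on the subtree consists of a selected child and such a tuple. Since its density is at least $1/2$, there are at least $Q/3$ children for which at least a quarter of the tuples occur together with that selection.

As $Q/3>2S+2$, some child meets both agents' conditions. Take it as $w_{t+1}$. The old owner has density at least $1/4$ there, and we fix its next message so that its density remains at least $2^{-S-2}$. The new owner has density at least $1/2$. This restores the invariant.

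**Step 5: separation.** The children of $w_{n+1}$ are leaves. Fix any surviving strategy of the agent that does not own $w_{n+1}$. Its output is now determined. Write the output as a convex combination of the points $\xi^\nu/(1+\varepsilon)$ over its compatible leaves.

The owner of $w_{n+1}$ has at least $Q/2$ surviving choices of child. One of them, $\lambda$, has weight at most $2/Q\le\varepsilon$ in that combination. Fix a surviving strategy of the owner that selects $\lambda$. The two strategies produce the constructed transcript, and $\lambda$ is their common leaf.

A leaf $\nu\ne\lambda$ compatible with one agent can leave the path to $\lambda$ only at a node owned by the other agent. Hence:

- every compatible leaf $\nu$ of the owner has $t(\lambda,\nu)\equiv H\pmod 2$;
- every compatible leaf $\nu\ne\lambda$ of the non-owner has $t(\lambda,\nu)\equiv H-1\pmod2$.

By (A.6) and (A.7),

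$$
(1+\varepsilon)\,|\langle\eta^\lambda,x_1-x_2\rangle|\ge(1-\varepsilon)\gamma-2\varepsilon\gamma .
$$

Therefore

$$
\|x_1-x_2\|\ge\frac{1-3\varepsilon}{(1+\varepsilon)^2}\cdot\frac{\theta}{n+n_0+1}\ge\frac{\beta'}n=\frac{\beta'D}{M},
$$

provided that $C$, and hence $n$, is large enough. ∎
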